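# Counting Numbers, Rigorous Bounds and the Worst-Case Error of Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Every choice of counting numbers defines a variant of belief propagation (BP), and every fixed-point of that variant estimates the partition function. For a few choices, notably tree reweighted BP, the estimate is known to be a rigorous bound.

In this paper we find the exact factor by which the estimate can err in each direction. The result holds on every factor graph, for all counting numbers that give each variable a positive total count. The underestimate is bounded exactly when the free energy is convex. The overestimate is bounded exactly when the positively counted factors form a forest. Both constants have combinatorial formulas, which identify all BP algorithms that give upper or lower bounds. We also show that every such upper bound is dominated by a mixture of chain rules. On pairwise models this proves that tree reweighting is optimal. With larger factors it is not: the best counting numbers can be found in polynomial time, and can beat the best tree reweighted ones, which are NP hard to find.

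## 1 Introduction

Computing the partition function $Z$ of a graphical model is intractable in general, so approximations that err in a known direction are especially useful. Upper bounds have been derived from mixtures of trees (TRBP) [14], conditional entropy decompositions [6], Hölder's inequality [11] and fractional coverings [8]. Lower bounds have been derived from combinations of trees with negative weights [10]. All of these are sufficient conditions.

Our starting point is the comparison of convexity and bounds by Weiss, Yanover and Meltzer [16, section 2.1]. They observe that a convex free energy need not give a bound, and conclude that the bounding algorithms are a proper subfamily of the convex ones. The inclusion itself is not proved there, and the subfamily is not identified. This suggests a quantitative question: given a BP algorithm, exactly how far is it from being a bound?

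We answer this question in both directions (theorems 2 and 3). The answer proves the inclusion, and it gives converses to the theorems of [14] and [10]. It also shows that convexity is *equivalent* to bounding $Z$ from above up to a factor that does not depend on the potentials.

Two earlier results are closest to ours. Loh and Wibisono [12] characterized the convex counting numbers on factor graphs. In database theory, Abo Khamis, Kolaitis, Ngo and Suciu [1] studied upper bounds on a joint entropy by sums of entropies conditioned on at most one variable. They proved that such a bound is valid if it holds whenever some variables are copies of one symbol and the rest are constant. Their result implies inequality (7) below. Our theorem 1 is stronger: it shows that the inequality always follows from a single greedily chosen chain rule, each of whose terms lies inside one factor. For lower bounds we prove an extension of (7) to Markov distributions on factor forests. To our knowledge these two results and the two exact error formulas are new.

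### 1.1 Free energies and fixed-points

Let $V$ be a set of $n$ variables with $q\ge2$ states each. A factor $\alpha$ contains at least two variables, and every variable lies in some factor. A *region* $R$ is a factor or a single variable. Given positive potentials,
$$Z=\sum_x\prod_R\psi_R(x_R).$$

*Beliefs* are distributions $b_R$ such that $b_\alpha$ has marginal $b_i$ whenever $i\in\alpha$. We write $H_R$ for the entropy of $b_R$. Counting numbers $c_R$, of either sign, define
$$H_c(b)=\sum_R c_RH_R,\qquad F(b)=-\sum_R\sum_{x_R}b_R(x_R)\ln\psi_R(x_R)-H_c(b).$$
The temperature is absorbed into the potentials. Following [16, 17], a *fixed-point* is a strictly positive constrained stationary point of $F$. Its estimate of $Z$ is $e^{-F(b)}$. The following fact is standard.

**Observation:** At a fixed-point, the ratio of $Z$ to its estimate is
$$\Lambda(b)=\sum_x\prod_R b_R^{c_R}(x_R).\tag{1}$$
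Every positive set of beliefs is a fixed-point for some potentials.

**Proof:** Stationarity means that, for some multipliers $\lambda$ and constants $k_R$,
$$c_\alpha\ln b_\alpha-\ln\psi_\alpha=k_\alpha+\sum_{i\in\alpha}\lambda_{\alpha i}(x_i),\qquad c_i\ln b_i-\ln\psi_i=k_i-\sum_{\alpha\ni i}\lambda_{\alpha i}(x_i).$$
Adding the equations at a configuration $x$ gives $\prod\psi_R=e^{-K}\prod b_R^{c_R}$, where $K=\sum k_R$. Averaging each under its belief before adding gives $K=F(b)$. For the second statement take $\psi_R=b_R^{c_R}$. □

Our task is therefore to find the supremum and infimum of $\Lambda$ over positive beliefs. By Jensen's inequality, every joint distribution $p$ satisfies
$$\ln\Lambda(b)\ge H(p)+\sum_R c_R\,\mathbb E_p\ln b_R(x_R).\tag{2}$$
We write $H_c(p)$ for $H_c$ evaluated at the marginals of $p$.

### 1.2 Counting a shared symbol

Suppose the variables in a set $S$ are copies of one random symbol and the others are constant. The true entropy counts this symbol once. The approximation counts it $f(S)$ times, where
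$$f(S)=\sum_{R:\,R\cap S\neq\emptyset}c_R.$$

As in [9, 16], $c$ is *provably convex* if $H_c$ is a non-negative combination of the terms $H_\alpha-H_i$ (for $i\in\alpha$), $H_\alpha$ and $H_i$. In that case $F$ is convex. Such a combination distributes the supplies $c_\alpha$ among the demands $-c_i$. By Hall's theorem it exists if and only if
$$c_\alpha\ge0\ \text{ for all }\alpha,\qquad f(S)\ge0\ \text{ for all }S.\tag{3}$$
These conditions are also necessary for convexity [12].

We will use the same function $f$ to answer three questions:

- When does BP give an upper bound?
- When does BP give a lower bound?
- Can other counting numbers improve on tree reweighting?

## 2 Entropies and weighted forests

Both directions use the three lemmas of this section. The first is a standard tool (see [4]).

Call a family $\mathcal S$ of non-empty sets *closed* if it contains the union and intersection of any two members that intersect. Call $\gamma:\mathcal S\to\mathbb R$ *submodular* if $\gamma(S)+\gamma(S')\ge\gamma(S\cup S')+\gamma(S\cap S')$ for all such pairs. We write $r(S)=\sum_{i\in S}r_i$.

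**Uncrossing lemma:** Let $\gamma$ be submodular on a closed family.

(a) If $\gamma\ge0$, then the *tight* sets, those with $\gamma(S)=0$, form a closed family.

(b) There are numbers $r_i\ge0$ with $\gamma(S)+r(S)\ge0$ on $\mathcal S$ and $r(V)=\max\sum_k(-\gamma(S_k))$. The maximum is over collections, possibly empty, of disjoint members of $\mathcal S$.

**Proof:** Part (a) is immediate. For (b), take a coordinatewise minimal feasible $r$. Feasibility shows that $r(V)$ is at least the maximum. Every $i$ with $r_i>0$ lies in a set that is tight for $\gamma+r$. By (a) the maximal tight sets are disjoint, and summing over them gives equality. □

Let $W$ be a forest on $V$ with non-negative edge weights, and let $\omega(C)$ be the total weight of an edge set $C$. Let $\Pi_\tau$ be the partition of $V$ into the components formed by edges of weight greater than $\tau$. Define
$$e(A,S)=\max(|A\cap S|-1,\,0),\qquad N(A)=\int_0^\infty\sum_{S\in\Pi_\tau}e(A,S)\,d\tau.$$
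We say that $C$ *separates* $A$ if no two elements of $A$ are connected in $W\setminus C$.

**Forest lemma:** Every set $A$ is separated by some $C$ with $\omega(C)=N(A)$.

**Proof:** Insert the edges in order of decreasing weight. Reject an edge if both components that it would join contain an element of $A$. The set $C$ of rejected edges separates $A$.

Stop after processing the edges heavier than $\tau$, and suppose $S\in\Pi_\tau$ contains $k$ rejected edges. If $k=0$, then $|A\cap S|\le1$. Otherwise these edges cut $S$ into $k+1$ pieces. Each piece touches a rejected edge, so it contains exactly one element of $A$. In both cases $k=e(A,S)$. Sum over $S$ and integrate over $\tau$. □

We will need entropy approximations $H_w=\sum_Aw_AH_A$ that use sets other than regions, with $f_w$ defined in the same way as $f$. Call $w$ *balanced* if $f_w(\{i\})=1$ for all $i$ (such numbers are called variable-valid in [13]). Let $t(A)=\sum_{i\in A}H_i-H_A$. For balanced weights,
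$$H_w=\sum_iH_i-\sum_Aw_A\,t(A),\qquad f_w(S)=|S|-\sum_Aw_A\,e(A,S).\tag{4}$$
The number of edges heavier than $\tau$ is $\sum_{S\in\Pi_\tau}(|S|-1)$. Hence balanced weights also satisfy
$$\sum_Aw_AN(A)-\omega(W)=\int_0^\infty\sum_{S\in\Pi_\tau}\bigl(1-f_w(S)\bigr)\,d\tau.\tag{5}$$
It remains to choose a forest for which $N$ can be compared with $t$.

### 2.1 The greedy chain rule

A *profile* assigns a number $H_A$ to every subset $A$ of every factor. Within each factor this function must be non-decreasing, submodular and zero on the empty set. Different factors must agree on singletons, but otherwise their subsets are treated as distinct objects. The marginal entropies of any beliefs form a profile. Within a factor,
$$I(j;A)=H_j+H_A-H_{A\cup\{j\}}\qquad(j\notin A)$$
is non-negative and non-decreasing in $A$.

A *chain rule* $\sigma$ orders the variables and chooses for each $j$ a factor containing it. Let $P_j$ be the variables of that factor which precede $j$, and put
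$$H_\sigma=\sum_j\bigl(H_j-I(j;P_j)\bigr).$$
These are conditional entropy decompositions in the sense of [6]. For every joint distribution, $H(p)\le H_\sigma(p)$.

Given a profile, the *greedy* chain rule places one variable at a time. It chooses an unplaced $j$ and a factor $\alpha\ni j$ to maximize $I(j;P)$, where $P$ is the part of $\alpha$ already placed. For pairwise factors this is Prim's algorithm for the Chow–Liu tree [2].

Number the variables $1,\dots,n$ in greedy order, and let $g_m$ be the maximum at step $m$, so that $g_1=0$. The *greedy path* $W$ joins $m-1$ to $m$ by an edge of weight $g_m$. Thus
$$H_\sigma=\sum_iH_i-\omega(W).\tag{6}$$

**Greedy lemma:** If $A$ is a subset of a factor and $C$ separates $A$ in the greedy path, then $t(A)\le\omega(C)$. In particular, $t(A)\le N(A)$.

**Proof:** Write $A=\{a_1<\dots<a_k\}$. Then
$$t(A)=\sum_{l=2}^kI(a_l;\{a_1,\dots,a_{l-1}\}).$$
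For each $l$, the set $C$ contains an edge $(m-1,m)$ with $a_{l-1}<m\le a_l$, and these edges are distinct. At step $m$ the variables $a_1,\dots,a_{l-1}$ had been placed and $a_l$ was still available. Hence $g_m$ is at least the $l$th term. The last statement follows from the forest lemma. □

## 3 When does BP give an upper bound?

**Theorem 1: Domination by chain rules.** Suppose $c_\alpha\ge0$ for all $\alpha$ and $f(S)\ge1$ for all non-empty $S$. Then for every profile, the greedy chain rule satisfies $H_\sigma\le H_c$. Moreover, there is a single distribution $\mu$ over chain rules such that $\sum_\sigma\mu_\sigma H_\sigma\le H_c$ for all profiles.

**Proof:** We first pass to balanced weights. Consider all ways of splitting each $c_\alpha$ into non-negative weights $w_A$ on the subsets of $\alpha$, and replacing each $c_i$ by a number $c_i'\le c_i$, such that the resulting $f_w$ is at least 1 on non-empty sets. These choices form a non-empty compact set, and all have $H_w\le H_c$. Choose one that minimizes $\sum_if_w(\{i\})$. The function $f_w-1$ is submodular on the non-empty sets.

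Suppose $f_w(\{i\})>1$. Some tight set contains $i$, since otherwise we could lower $c_i'$. By uncrossing there is a smallest one, $S$, and $S\ne\{i\}$. Some $A$ with $w_A>0$ contains both $i$ and another element of $S$, since otherwise
$$f_w(S)=f_w(\{i\})+f_w(S\setminus\{i\})>2.$$
Move a small weight from $A$ to $A\setminus\{i\}$. This lowers $f_w(S')$ exactly when $S'\cap A=\{i\}$. Such an $S'$ contains $i$ but not all of $S$, so it is not tight. The move is therefore feasible, and it contradicts minimality. Hence $w$ is balanced.

Now take the greedy path. We use (4) and the greedy lemma, then (5) with $f_w\ge1$, and finally (6):
$$H_w\ge\sum_iH_i-\sum_Aw_AN(A)\ge\sum_iH_i-\omega(W)=H_\sigma.$$
Negative weights occur only on singletons, where $t=N=0$.

Finally, the profiles with $\sum_iH_i\le1$ form a polytope, on which $\min_\sigma(H_\sigma-H_c)\le0$. The minimax theorem gives $\mu$ for these profiles, and scaling extends the inequality to all profiles. □

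For balanced pairwise numbers, the hypothesis is Edmonds' description of the forest polytope [3]. For larger factors it is the subtour relaxation of the hyperforest polytope (compare [15]), which has fractional vertices. The theorem shows that these points are still dominated by mixtures, once chain rules replace trees. In particular, under its hypothesis,
$$H(p)\le H_c(p)\quad\text{for every joint distribution }p.\tag{7}$$

**Theorem 2: The worst underestimate.** Let
$$\Delta^+=\max\sum_k\bigl(1-f(S_k)\bigr),$$
where the maximum is over collections, possibly empty, of disjoint non-empty sets. Then
$$\sup_b\Lambda(b)=\begin{cases}q^{\Delta^+}&\text{if $c$ is provably convex,}\\ \infty&\text{otherwise.}\end{cases}$$

**Proof:** Suppose first that (3) fails. If $c_\alpha<0$, make all beliefs uniform except $b_\alpha$. Give $b_\alpha$ uniform marginals and let one of its entries tend to zero. Then $\Lambda\to\infty$.

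If $f(S)<0$, let $b$ be the marginals of the distribution that gives $x=0$ with probability $1-\epsilon$ and a uniform configuration otherwise. The configuration that equals 1 on $S$ and 0 elsewhere contributes $\Theta(\epsilon^{f(S)})$ to (1). Again $\Lambda\to\infty$.

Now suppose (3) holds. Apply the uncrossing lemma to $f-1$, and apply (7) with each $c_i$ raised by $r_i$:
$$H(p)\le H_c(p)+\sum_ir_iH_i\le H_c(p)+\Delta^+\ln q.$$
Taking $p$ to be the model distribution gives $\ln Z\le-\min F+\Delta^+\ln q$. Every fixed-point minimizes the convex function $F$, so $\Lambda\le q^{\Delta^+}$.

To see that this is sharp, take an optimal collection. Let the variables of each $S_k$ share one uniform symbol, independently for different $k$, and fix all other variables. This distribution has $H(p)-H_c(p)=\Delta^+\ln q$. Approximate it by positive distributions, let $b$ be their marginals, and use (2). □

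**Corollary: Upper bound = no undercounting.** The estimate is at least $Z$ at every fixed-point of every model on the factor graph if and only if all $c_\alpha\ge0$ and $f(S)\ge1$ for all non-empty $S$. All such counting numbers are provably convex.

## 4 When does BP give a lower bound?

Let $\mathcal T$ be the set of factors with $c_\alpha>0$. We call $\mathcal T$ *acyclic* if its factor graph is a forest. A non-empty set $S$ is *linked* if it is connected in the graph on $S$ that joins two variables when they share a factor of $\mathcal T$.

**Theorem 3: The worst overestimate.** Suppose $f(\{i\})>0$ for all $i$. Let
$$\Delta^-=\max\sum_k\bigl(f(S_k)-1\bigr),$$
where the maximum is over collections, possibly empty, of disjoint linked sets. Then
$$\inf_b\Lambda(b)=\begin{cases}q^{-\Delta^-}&\text{if $\mathcal T$ is acyclic,}\\ 0&\text{otherwise.}\end{cases}$$

The proof needs one more lemma. Suppose $\mathcal T$ is acyclic. Given positive beliefs, let
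$$p(x)=\prod_ib_i(x_i)\prod_{\alpha\in\mathcal T}\frac{b_\alpha(x_\alpha)}{\prod_{i\in\alpha}b_i(x_i)}.\tag{8}$$
This is a Markov distribution with marginals $b_i$, and $b_\alpha$ for $\alpha\in\mathcal T$. For the rest of the section all entropies refer to $p$.

Build a greedy path for each $\alpha\in\mathcal T$ on its own, and let $W$ be the union of these paths. Then $W$ is a forest. The path of $\alpha$ has total weight $t(\alpha)$, so
$$N(\alpha)=t(\alpha)\ \ (\alpha\in\mathcal T),\qquad H(p)=\sum_iH_i-\omega(W).\tag{9}$$

**Gluing lemma:** Every $A\subseteq V$ satisfies $t(A)\le N(A)$.

**Proof:** By the forest lemma it suffices to show that $t(A)\le\omega(C)$ whenever $C$ separates $A$. We use induction on $|\mathcal T|$. If $\mathcal T$ is empty, the variables are independent and $t(A)=0$.

Otherwise choose a leaf factor $\alpha$ and a variable $i\in\alpha$ such that no other factor of $\mathcal T$ meets $\alpha\setminus\{i\}$. Summing out $\alpha\setminus\{i\}$ leaves the distribution (8) for the remaining factors. Put $A_1=A\cap(\alpha\setminus\{i\})$ and $A_2=A\setminus A_1$. Let $C_1$ be the part of $C$ on the path of $\alpha$, and let $C_2$ be the rest. With $I$ denoting mutual information,
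$$t(A)=t(A_1)+t(A_2)+I(A_1;A_2).$$
The sets $A_1$ and $A_2$ are conditionally independent given $x_i$.

If $C_1$ separates $A_1\cup\{i\}$, we use $I(A_1;A_2)\le I(i;A_1)$ to get
$$t(A)\le t(A_1\cup\{i\})+t(A_2).$$
Otherwise $i$ is still connected to an element of $A_1$. Then $i\notin A_2$ and $C_2$ separates $A_2\cup\{i\}$. We use $I(A_1;A_2)\le I(i;A_2)$ to get
$$t(A)\le t(A_1)+t(A_2\cup\{i\}).$$
In both cases the first term is at most $\omega(C_1)$ by the greedy lemma, and the second is at most $\omega(C_2)$ by induction. □

**Proof of theorem 3:**

*Cycles.* Suppose $\mathcal T$ contains a cycle $i_1,\alpha_1,i_2,\dots,i_l,\alpha_l,i_1$. For $k<l$, let $b_{\alpha_k}$ approach the uniform distribution on $x_{i_k}=x_{i_{k+1}}$. Let $b_{\alpha_l}$ approach the uniform distribution on $x_{i_1}=x_{i_l}+1 \bmod q$. Keep all other beliefs uniform. Every configuration violates one of these equations, so $\Lambda\to0$. From now on $\mathcal T$ is acyclic.

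*Linked sets.* A linked set contains every variable on the path between any two of its elements, and conversely. Hence the linked sets form a closed family.

Suppose two linked sets share a variable $v$ and both meet $\alpha\in\mathcal T$. Both then contain the variable of $\alpha$ nearest to $v$. So the term of $f$ that belongs to $\alpha$ is modular on intersecting linked sets. Every other factor has $c_\alpha\le0$. It follows that $1-f$ is submodular on the linked sets.

*The entropy inequality.* We claim that
$$f\le1\text{ on linked sets}\quad\Longrightarrow\quad H_c(p)\le H(p).\tag{10}$$
For non-negative numbers $u_i$ and $u_{i\alpha}$, where $i\in\alpha\in\mathcal T$, define
$$H_w=H_c+\sum_iu_iH_i+\sum_{i,\alpha}u_{i\alpha}\bigl(H_\alpha-H_{\alpha\setminus\{i\}}\bigr)\ \ge\ H_c.$$
Then
$$f_w(S)=f(S)+\sum_{i\in S}u_i+\sum_{i,\alpha:\ S\cap\alpha=\{i\}}u_{i\alpha}.$$
Apart from singletons, only members of $\mathcal T$ have positive weight, so $1-f_w$ is still submodular on linked sets. Maximize the sum of all the $u$'s subject to $f_w\le1$ on linked sets. The singleton constraints make the feasible set compact.

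Suppose $f_w(\{i\})<1$. Some tight set contains $i$, since otherwise we could raise $u_i$. The smallest one, $S$, is linked and is not $\{i\}$. So some $\alpha\in\mathcal T$ contains $i$ and another element of $S$. No tight set then meets $\alpha$ in exactly $\{i\}$, and we can raise $u_{i\alpha}$. This contradiction shows that $w$ is balanced.

We have $w_At(A)\ge w_AN(A)$ for every $A$. For positive weights this follows from (9), or is trivial on singletons. For negative weights it follows from the gluing lemma. By (4), (5) and (9),
$$H_w\le\sum_iH_i-\sum_Aw_AN(A)\le\sum_iH_i-\omega(W)=H(p).$$
This proves (10).

*The lower bound on $\Lambda$.* Apply the uncrossing lemma to $1-f$, and apply (10) with each $c_i$ lowered by $r_i$. This gives $H_c(p)\le H(p)+\Delta^-\ln q$.

For variables and for factors in $\mathcal T$ we have $\mathbb E_p\ln b_R=-H(p_R)$. For the remaining factors, $\mathbb E_p\ln b_R\le-H(p_R)$ and $c_R\le0$. Hence (2) gives
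$$\ln\Lambda(b)\ge H(p)-H_c(p)\ge-\Delta^-\ln q.$$

*Sharpness.* Divide $V$ into blocks: the sets of an optimal collection, and the remaining variables one by one. Let every belief be a product over the blocks, so that $\Lambda$ is also a product.

A remaining variable contributes $\sum_{x_i}b_i(x_i)^{f(\{i\})}$. This tends to 1 as $b_i$ approaches a point mass, because $f(\{i\})>0$.

On $R\cap S_k$, let $b_R$ give one shared uniform symbol with probability $1-\delta_R$, and independent uniform symbols otherwise. First send $\delta_R\to0$ for $R\in\mathcal T$. Since $S_k$ is linked, only its $q$ constant configurations survive. Then send the other $\delta_R$ to zero. The contribution of the block tends to $q^{1-f(S_k)}$. □

**Corollary: Lower bound = no overcounting.** Suppose $f(\{i\})>0$ for all $i$. The estimate is at most $Z$ at every fixed-point of every model on the factor graph if and only if $\mathcal T$ is acyclic and $f(S)\le1$ for all linked $S$.

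In the cases where they are used, $\Delta^+$ and $\Delta^-$ can be computed in polynomial time. We start from a large vector $r$ and lower each coordinate in turn as far as possible. Each step minimizes a submodular function over the lattice of sets, or of linked sets, that contain a given variable [7].

## 5 Can we improve on tree reweighting?

Let $Z_c=\exp(-\min F)$. In this section potentials may have zeros. By compactness, $Z_c$ is then the limit of its values for the potentials $\psi+\epsilon$ as $\epsilon\downarrow0$.

### 5.1 Pairwise factors

**Corollary: TRBP is optimal.** Let $c$ be provably convex on a connected pairwise graph. There is a distribution $\mu$ over spanning trees such that, for all potentials,
$$Z\le Z_{\mathrm{TRBP}(\mu)}\le q^{\Delta^+}Z_c.$$

**Proof:** In a pairwise chain rule each variable has at most one parent, so $H_\sigma$ is the entropy of a forest. Extending the forest to a spanning tree can only lower this entropy. Apply theorem 1 with each $c_i$ raised by $r_i$, as in the proof of theorem 2. □

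Thus no counting numbers that bound $Z$ at all their fixed-points can beat TRBP on any model, even after the best constant correction.

**Corollary: Lower bounds are negative tree reweightings.** If balanced pairwise counting numbers give a lower bound at all fixed-points, then their edge weights have the form
$$\mathbf 1_{\mathcal T}+\sum_k\beta_k(\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal T_k}),$$
where $\beta_k\ge0$ and $\mathcal T,\mathcal T_k$ are forests. This is the construction of [10], with forests in place of spanning trees.

**Proof:** By (4), the condition $f(S)\le1$ for a linked set reads
$$\sum_{\alpha\in\mathcal T,\ \alpha\subseteq S}(c_\alpha-1)\ \ge\sum_{\alpha\notin\mathcal T,\ \alpha\subseteq S}|c_\alpha|.$$
In particular every edge of $\mathcal T$ has a surplus $c_\alpha-1\ge0$. By Hall's theorem, the weights of the negative edges that close a cycle can be charged to the surpluses on their paths in $\mathcal T$. Charging $\alpha'$ to $\alpha$ uses the forest $\mathcal T+\alpha'-\alpha$. A negative edge $\alpha'$ between two components uses $\mathcal T+\alpha'$. Leftover surplus on $\alpha$ uses $\mathcal T-\alpha$. □

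### 5.2 Larger factors

On a general factor graph, TRBP averages the Bethe entropies of acyclic sets of factors. Here the characterization gives something better.

**Claim:** The smallest upper bound $\ln Z_c$ allowed by the corollary of section 3 can be computed to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Computing the smallest TRBP bound is NP hard, already for binary factors on at most four variables. The ratio between the two bounds on $Z$ can be arbitrarily large.

**Proof:** The allowed numbers form a pointed polyhedron, with separation by submodular minimization. Its recession directions satisfy (3), so they have non-negative entropy and cannot lower $Z_c$. The minimum is therefore attained in the convex hull of the vertices, which have polynomial bit size. The function $\ln Z_c$ is convex and Lipschitz in $c$, and evaluating it on the polyhedron is a convex program. The ellipsoid method [7] gives the first statement.

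For the others, take a graph $G$ with $m$ vertices, none isolated. Introduce one binary variable per edge and one more variable $x_0$. For each vertex, impose a parity check on $x_0$ and the incident edges. The beliefs that are uniform on satisfying assignments maximize every $H_\alpha-H_i$, $H_\alpha$ and $H_i$ at once. So for provably convex $c$,
$$\log_2Z_c=\sum_if(\{i\})-\sum_\alpha c_\alpha.\tag{11}$$

The checks of adjacent vertices share two variables, and other pairs share only $x_0$. Hence the acyclic sets of checks are the independent sets of $G$. The best TRBP value of (11) is $n$ minus the independence number, which is NP hard to compute at maximum degree three [5].

Now take the balanced numbers with all $c_\alpha=\frac12$. If $S$ contains $s$ edge variables, then $\sum_\alpha c_\alpha e(\alpha,S)$ equals $s$ when $x_0\in S$ and is at most $s-1$ otherwise. By (4), $f\ge1$, and we obtain the bound $2^{n-m/2}$. When $G$ is complete, the best TRBP bound is $2^{n-1}$. □

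Fractional covering bounds [8] on these regions also give at least $2^{n-1}$: they have $c_i\ge0$, so $f(\{x_0\})\ge\sum_\alpha c_\alpha$ in (11). Mixtures of chain rules remain at least as tight as our bound, by theorem 1, but we know of no efficient way to optimize over them.

### 5.3 Bounds at the global minimum only

One could ask only that $Z\le Z_c$, with no condition on the other fixed-points. When all $c_\alpha\ge0$ this gives the same family as in section 3.

To see this, take a set $S$ that is connected through factors. Use potentials that force its variables to agree and that fix all the others. Then $Z=q$ and $Z_c=q^{\max(f(S),0)}$, so $f(S)\ge1$. A general $S$ follows by adding over its components.

With a negative $c_\alpha$, the weaker requirement admits non-convex bounds, and these can beat TRBP.

**Example:** On a four-cycle with one chord, let
$$H_c=(H_{12}+H_{13}-H_1)+(H_{24}+H_{34}-H_4)-H_{23}.$$
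For a joint distribution, submodularity gives $H_c\ge H_{123}+H_{234}-H_{23}\ge H_{1234}$. So $Z\le Z_c$ for all potentials.

Restrict $(x_2,x_3)$ to $\{00,01,10\}$. Let $x_1$ and $x_4$ take these three values, and let the cycle edges force each of them to equal $(x_2,x_3)$. All seven entropies in $H_c$ are then equal, so $Z_c=Z=3$. At the true marginals every spanning tree has entropy at least $\ln3+\frac23\ln2$. Every TRBP bound is therefore at least $3\cdot2^{2/3}$.

## 6 An illustrative example

Weiss et al. [16, section 6] compare four approximations on a $3\times3$ grid. Let $m(S)$ be the number of edges inside $S$ and $\partial(S)$ the number leaving it. Theorem 2 gives their exact worst cases, with TRBP taken before the rescaling used there.

| Approximation | $f(S)$ | $\sup\Lambda$ |
|---|---|---|
| Ordinary BP | $\lvert S\rvert-m(S)$ | $\infty$ |
| TRBP | $\lvert S\rvert-m(S)/2$ | $1$ |
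| Default convex BP | $\partial(S)/2$ | $q$ |
| Trivial convex BP | $m(S)+\partial(S)$ | $1$ |

By theorem 3, all four have $\inf\Lambda=0$.

The value $q$ for default convex BP holds on every 2-edge-connected pairwise graph, however large, because $V$ is the only undercounted set. For the same reason, ordinary BP on a single cycle, the example in [16] of convexity without a bound, misses being a bound by a factor of exactly $q$.

## 7 Discussion

One set function decides whether a BP algorithm is convex, whether it bounds the partition function, and by how much it can fail to do so. With non-negative factor weights, convexity is the condition $f\ge0$ and an upper bound is the condition $f\ge1$. With acyclic positive factors, a lower bound is the condition $f\le1$ on linked sets.

The results concern free energies built from factors and single variables, and do not cover deeper region graphs. If the variables have different numbers of states, our inequalities hold with $q$ the largest of these, but the constants need not be sharp. We have also not classified the non-convex bounds of section 5.3. Since they can be tighter than every tree reweighted bound, it would be interesting to know whether some useful family of them can be minimized efficiently.
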